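# Limits of Optimal Sensor Placement for Multiple, Moving and Uncertain Targets in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Chen and Lee characterized the placements of bearing-only, range-only and received-signal-strength sensors that are optimal for one target position. We study how far this optimality extends in 3D, for sensors of a single type with independent noises. We exhibit eight targets for which no range-only placement is simultaneously optimal, whatever the number, locations and noise levels of the sensors. In contrast, simultaneous optimality is achievable for each sensor type whenever all but one of finitely many targets are coplanar. We also prove that a fixed 3D placement is optimal at only finitely many positions. Finally, for a target in a ball and arbitrarily many sensors in a concentric shell around it, we determine the exact minimax value of the convex rotation-invariant criteria of the trace-normalized Fisher information.

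## I. Introduction

The accuracy of target localization depends on where the sensors stand relative to the target. The planar geometries that optimize the Fisher information matrix (FIM) were determined in [2]–[4]. Zhao, Chen and Lee [1] used tight frames to treat bearing-only, range-only and received-signal-strength (RSS) sensors together, and their conditions have the same form in 2D and 3D. These conditions refer to a single estimated position. In practice there may be several targets, the target may move, or the estimate may be wrong.

Earlier work on these situations follows two approaches. The first computes a placement for a given set of positions by numerical optimization [5]–[7]. It does not tell whether a remaining loss could be removed by using more sensors or other sites.

The second approach is analytical. Moreno-Salinas, Pascoal and Aranda [8] study several planar targets with range-only sensors. Xu et al. [9] treat several targets with shared sensors, and [10] treats two planar targets under a stealth constraint. For planar time-difference sensors and a radially symmetric prior, Isaacs, Klein and Hespanha [11] show that the sensors should be remote and equally spaced. To our knowledge, earlier work gives no obstruction to simultaneous optimality that holds for arbitrarily many freely placed sensors.

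In 2D there is no such obstruction, since a ring of sensors can serve any finite set of targets. We show that 3D is different in three ways.

1. **Multiple targets.** No range-only placement is optimal at all eight vertices of a certain hexagonal bipyramid. The same holds for an open set of twelve-target configurations. If all sensors must be sufficiently remote, six targets suffice to exclude an isotropic FIM at every target, for each sensor type. Conversely, a finite set with at most one point outside a plane can always be served, even by remote sensors. The six- and eight-target examples each have just two points outside a plane.
2. **A moving target.** A fixed placement of any one of the three types is optimal at finitely many positions. Hence it is never optimal along an arc.
3. **An uncertain target.** Let the target be within distance $\rho$ of the estimate, and let the sensors be at distances in $(\rho,R]$. We find the infimum of the worst-case anisotropy of the normalized FIM over all numbers of sensors. It is of order $(\rho/R)^2$, whereas in 2D it is zero.

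Section II recalls the results we use, and Section III formulates the problem. Sections IV, V and VI treat multiple, moving and uncertain targets. Section VII concludes.

## II. Preliminaries

Let $\|\cdot\|$ denote the Euclidean or Frobenius norm. A *placement* consists of $n\ge d$ sensors of one type, with positions $s_i\in\mathbb R^d$ and weights $w_i=1/\sigma_i^2>0$. Here $\sigma_i^2$ is the variance of the Gaussian noise of sensor $i$, and the noises are independent. Put $\nu=1$ for range-only sensors, and $\nu=2$ for bearing-only and RSS sensors.

For a target at $x\notin\{s_i\}$, write $r_i=s_i-x$, $g_i=r_i/\|r_i\|$ and $c_i^2=w_i\|r_i\|^{2-2\nu}$. Define

$$G(x)=\sum_{i=1}^n c_i^2g_ig_i^T=\sum_{i=1}^n w_i\frac{r_ir_i^T}{\|r_i\|^{2\nu}}.$$

The FIM is $F=G$ for range-only and RSS sensors, and $F=(\operatorname{tr}G)I-G$ for bearing-only sensors. As in [1], the placement is *optimal at $x$* if its bearings minimize $\|G\|^2$ for the given coefficients $c_i$.

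**Lemma 2.1 (Optimal placements [1]).** If $\max_i c_i^2\le\frac1d\sum_i c_i^2$, the placement is optimal if and only if $G$ is a multiple of $I$. It is then called *regular optimal*.

Otherwise the coefficients determine an integer $k_0\in\{1,\dots,d-1\}$. The placement is then optimal if and only if the $k_0$ bearings with the largest coefficients are mutually orthogonal and the other bearings form a regular optimal placement in their orthogonal complement. It is then called *irregular optimal*.

In both cases $G$ is nonsingular. Also, $G=\lambda I$ forces $c_i^2\le\lambda$ for all $i$, so it always means regular optimality.

**Lemma 2.2 (Averaging sets [12]).** Let $\Omega$ be a path-connected space with a probability measure of full support. Let $f:\Omega\to\mathbb R^N$ be continuous and integrable. For every sufficiently large $n$, the integral of $f$ equals the arithmetic mean of its values at some $n$ points.

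## III. Problem Formulation

### A. Simultaneous Optimality

**Definition 3.1.** A placement *serves* a set $X$ if no sensor lies in $X$ and the placement is regular optimal at every point of $X$.

We ask which sets can be served. Where $G$ is not a multiple of $I$, we measure its anisotropy by

$$\delta(x)=\|\bar G(x)-I/d\|,\qquad \bar G=G/\operatorname{tr}G.$$

Thus $\delta^2$ is the objective $\|F-\bar\lambda I\|^2$ of [1] divided by $(\operatorname{tr}G)^2$.

**Example 3.2 (The planar case).** Identify $\mathbb R^2$ with $\mathbb C$. Then $G$ is a multiple of $I$ exactly when $\sum c_i^2g_i^2=0$. For $|x|<R=|s|$, the bearing $g$ of $s$ from $x$ satisfies

$$g^2=\frac{s(s-x)}{R^2-\bar xs},\qquad \frac{g^2}{|s-x|^2}=\frac{s^2}{(R^2-\bar xs)^2}.\tag{1}$$

Both right sides are holomorphic on $|s|\le R$ and vanish at $0$, so their means over the circle are zero. By Carathéodory's theorem, any $m$ targets inside the circle are served by at most $2m+1$ weighted sensors on it.

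For identical sensors on a regular $n$-gon, averaging retains only the Taylor terms of orders $n,2n,\dots$. Hence $\delta$ decays geometrically in $n$ on every smaller disc.

From now on, $d=3$.

### B. Test Functions

Let $X=\{x_j\}$ consist of $m$ points. Assign a traceless symmetric matrix $M_j$ to each point, and define the *test function*

$$h(s)=\sum_j f_j(s-x_j),\qquad f_j(v)=\frac{v^TM_jv}{\|v\|^{2\nu}}.$$

The following lemma applies the usual convexity argument of experimental design [13].

**Lemma 3.3.**

(i) If a placement serves $X$, then $\sum_iw_ih(s_i)=0$ for every test function $h$.

(ii) Let $\Omega=\{\|s\|>R_0\}$ with $R_0>\max_j\|x_j\|$. Suppose that $h\ge0$ on $\Omega$ only when all $M_j$ vanish. Then $X$ is served by at most $5m+1$ suitably weighted sensors in $\Omega$. It is also served by $n$ identical sensors in $\Omega$, for every sufficiently large $n$.

*Proof.* For (i), we have $\sum_iw_ih(s_i)=\sum_j\operatorname{tr}(M_jG(x_j))=0$.

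For (ii), let $f(s)\in\mathbb R^{5m}$ list the traceless parts of the matrices $(s-x_j)(s-x_j)^T/\|s-x_j\|^{2\nu}$. No nonzero linear functional is nonnegative on $f(\Omega)$, so $0$ is interior to the convex hull of $f(\Omega)$. Carathéodory's theorem gives the first assertion.

Since $0$ is interior, a small multiple of a Gaussian measure on $\Omega$ can be completed by point masses to a probability measure with $\int f=0$. Lemma 2.2 gives the second assertion. ∎

Test functions derive from a potential. Put

$$U(v)=\tfrac12\|v\|^2\ln\|v\|\quad(\nu=1),\qquad U(v)=-\tfrac12\ln\|v\|\quad(\nu=2).$$

The Hessian of $U$ is $vv^T/\|v\|^{2\nu}$ plus a multiple of $I$. Hence $f_j=Q_j(\partial)U$, where $Q_j(\xi)=\xi^TM_j\xi$. For large $\|s\|$, Taylor expansion gives

$$h=\sum_{k\ge0}h_k,\qquad h_k=\frac{(-1)^k}{k!}P_k(\partial)U,\qquad P_k(\xi)=\sum_j(x_j^T\xi)^kQ_j(\xi).\tag{2}$$

Each $h_k$ is rational and homogeneous of degree $2-2\nu-k$.

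In 2D both potentials are biharmonic away from the origin. In 3D, however,

$$\Delta^2U=3\|v\|^{-2}\quad(\nu=1),\qquad \Delta^2U=-\|v\|^{-4}\quad(\nu=2).\tag{3}$$

These functions have a fixed sign, so sensors with positive weights cannot cancel them. This fact underlies the examples below.

## IV. Optimal Placement for Multiple Targets

### A. Targets That Cannot Be Served

We begin with an identity. Let $u_k$ be finitely many unit vectors with sum zero. Put $A=1+\|s\|^2$ and $D_k=\|s-u_k\|^2$, and let $E$ be the mean of $1/D_k$. The mean of $D_k$ is $A$, and $u_k^T(s-u_k)=-(D_k+2-A)/2$. Therefore

$$\operatorname*{mean}_k\frac{(u_k^T(s-u_k))^2}{D_k}=1-\frac A4+\frac{(2-A)^2}{4}E.\tag{4}$$

**Theorem 4.1 (Eight targets).** Let $X_8$ consist of the poles $\pm e_3$ and the points
$$u_k=[\cos(k\pi/3),\ \sin(k\pi/3),\ 0]^T,\qquad k=0,\dots,5.$$
No placement of range-only sensors, regular or irregular, is optimal at every point of $X_8$.

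*Proof.* Assign to $u_k$ the traceless part of $\frac16(u_ku_k^T+\frac13e_3e_3^T)$, and to each pole the traceless part of $\frac1{12}e_3e_3^T$. The removed traces sum to $3/2$, so their removal contributes $-1/2$ to $h$.

Write $s=[\sqrt a\cos\theta,\sqrt a\sin\theta,z]^T$ and $b=z^2$, so that $A=1+a+b$. Set

$$B=A^2-3a,\qquad C=A^2-4b=(1+a-b)^2+4ab.$$

We have $B>0$ because $A^2\ge4a$. For $s\notin X_8$ we also have $C=\|s-e_3\|^2\|s+e_3\|^2>0$. The squared vertical component of the bearing, averaged over the two poles, is $1-aA/C$. Together with (4), this gives

$$h=\frac23-\frac A4+\left(\frac{(2-A)^2}{4}+\frac b3\right)E-\frac{aA}{6C}.\tag{5}$$

The factorization of the sixth Chebyshev polynomial gives the following identity of polynomials in $A$:

$$\prod_{k=0}^5\bigl(A-2\sqrt a\cos(\theta-k\pi/3)\bigr)=A^2(A^2-3a)^2-4a^3\cos^23\theta.$$

Its logarithmic derivative in $A$ yields

$$E=\frac{AB(A^2-a)}{A^2B^2-4a^3\cos^23\theta}\ge\frac1A\left(1+\frac{2a}B\right).$$

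Substituting in (5), and using $3(2-A)^2+4b-3B=-3a-8b$, we obtain

$$6Ah\ge4-\frac{a(3a+8b)}B-\frac{4ab}C.$$

Now $4B-a(3a+8b)=(2+2b-a)^2+4ab$ and $B-C=4b-3a$. Hence

$$6ABC\,h\ge(2+2b-a)^2C-4ab(4b-3a).\tag{6}$$

We examine the right side of (6) in three cases.

- If $b=0$, it is nonnegative.
- If $0<4b<3a$, it is positive.
- If $b>0$ and $4b\ge3a$, then $(2+2b-a)^2>2(2b-a)\ge4b-3a\ge0$. Since $C\ge4ab$ and $C>0$, it is again positive.

Thus $h\ge0$ everywhere, and $h>0$ off the plane $z=0$. By Lemma 3.3(i), a placement serving $X_8$ would lie in that plane. Then $G(u_0)e_3=0$, which is impossible.

It remains to exclude irregular placements. Range-only coefficients do not depend on $x$, so we may take sensor 1 to have the largest one at every position. By Lemma 2.1, every optimal position satisfies $r_1\perp r_i$ for all $i\ge2$. Since $G$ is nonsingular, there are $i,k\ge2$ with $s_i\ne s_k$. All optimal positions therefore lie in the plane $(s_1-x)^T(s_i-s_k)=0$. But $X_8$ is not coplanar. ∎

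The next result shows that the obstruction does not depend on exact symmetry.

**Theorem 4.2 (An open set of configurations).** If twelve targets are sufficiently close to the respective vertices of a regular icosahedron, no range-only placement is optimal at all of them.

*Proof.* Irregular placements are excluded as above. It suffices to find a strictly positive test function.

First let $x_j$ be the vertices of an icosahedron on the unit sphere, and take $M_j=(x_jx_j^T-I/3)/12$. Put $a=\|s\|^2$ and $A=1+a$. By (4),
$$h=\frac23-\frac A4+\frac{(2-A)^2}4E.$$

We bound $E$ by the interpolation method for potentials of spherical designs [14], [15]. The function $\phi(t)=1/(A-2\sqrt a\,t)$ has nonnegative sixth derivative on $[-1,1)$. It therefore dominates its quintic Hermite interpolant at the Gauss nodes $0,\pm\sqrt{3/5}$.

The icosahedron is a spherical 5-design. Hence the mean of this interpolant over the cosines between $s$ and the vertices equals its mean over $[-1,1]$. The Gauss rule, with weights $\frac49,\frac5{18},\frac5{18}$, gives

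$$E\ge\frac1A\left(1+\frac{4a}{3(A^2-12a/5)}\right).$$

Consequently

$$h\ge\frac{2(a^2-2a+5)}{15(1+a)(a^2-2a/5+1)}\ge\frac1{15(1+a)}.\tag{7}$$

Now perturb the targets. The matrices above satisfy $P_0=P_1=0$. For any noncoplanar targets, the linear map $(M_j)\mapsto(P_0,P_1)$ is onto the pairs consisting of a harmonic quadratic and a cubic. This follows by using four affinely independent targets, since products of linear forms with harmonic quadratics span all cubics. Hence nearby targets admit nearby matrices with $P_0=P_1=0$.

For such data, Taylor's formula gives
$$h(s)=\sum_j\int_0^1(1-\tau)\,\bigl((x_j^T\nabla)^2f_j\bigr)(s-\tau x_j)\,d\tau\qquad(\|s\|\ge2).$$
So $\|s\|^2h(s)$ depends continuously on the data, uniformly on $\|s\|\ge2$. By (7) it stays positive there. Positivity also persists on compact sets avoiding the targets.

Near $x_j$, the $j$th term is at least $\lambda_{\min}(M_j)$, and it takes this value arbitrarily close to $x_j$. By (7), the sum of $\lambda_{\min}(M_j)$ and the other terms at $x_j$ is positive. These other terms are continuous there, so positivity persists near $x_j$ too. ∎

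**Remark 4.3.** Draw $m$ targets independently and uniformly from a ball. Choose twelve small neighborhoods as in Theorem 4.2, each of probability $\eta>0$. A simultaneously optimal range-only placement can exist only if some neighborhood is missed. This has probability at most $12(1-\eta)^m$.

When the sensors must keep their distance, there is a smaller example, valid for all three types.

**Theorem 4.4 (Six targets and remote sensors).** Let $X_6$ consist of $(\pm6,0,4)$, $(0,\pm6,-4)$ and $(0,0,\pm5)$. There is $R_0$ such that, for each sensor type, no placement with all $\|s_i\|>R_0$ serves $X_6$.

*Proof.* Put $Z=2\xi_3^2-\xi_1^2-\xi_2^2$, and choose the following harmonic quadratics.

| $x_j$ | $Q_j$ |
|---|---|
| $(\pm6,0,4)$ | $-Z\pm\frac{27}8\xi_1\xi_3$ |
| $(0,\pm6,-4)$ | $-Z\mp\frac{27}8\xi_2\xi_3$ |
| $(0,0,\pm5)$ | $2Z\mp\frac{81}{20}(\xi_1^2-\xi_2^2)$ |

Then $P_0=0$ and $P_1=(12\cdot\frac{27}8-10\cdot\frac{81}{20})(\xi_1^2-\xi_2^2)\xi_3=0$. With $S=\xi_1^2+\xi_2^2$,

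$$P_2=36Z(\xi_3^2-2S)+324S\xi_3^2=72\|\xi\|^4.$$

By (2), $h=36\Delta^2U+O(\|s\|^{-2\nu-1})$. By (3), $h$ has a fixed nonzero sign for large $\|s\|$. Lemma 3.3(i) completes the proof. ∎

### B. Targets That Can Be Served

Both $X_8$ and $X_6$ become coplanar after two points are removed. No example has fewer points outside a plane.

**Theorem 4.5 (At most one target outside a plane).** Let $X\subset\mathbb R^3$ have $m$ points, all but at most one of them coplanar. For each sensor type and each prescribed ball, $X$ is served by at most $5m+1$ suitably weighted sensors outside the ball. It is also served by $n$ identical sensors outside the ball, for all sufficiently large $n$. In particular, any four targets can be served.

*Proof.* Write $z$ for the third coordinate. Choose coordinates with $x_0=He_3$, $H\ne0$, and all other targets in the plane $z=0$. If $X$ is coplanar, adjoin such a point $x_0$ with $M_0=0$. Take $R_0$ large, and suppose that $h\ge0$ on $\|s\|>R_0$. By Lemma 3.3(ii), we must show that all $M_j$ vanish.

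We prove successively that all $h_k$ in (2) vanish. At each stage $h_k\ge0$, because it is the leading remaining term at infinity.

*Step 1: $k=0,1$.* Since $h_0\ge0$, the traceless matrix $\sum M_j$ is positive semidefinite, hence zero. Next, $h_1$ is odd and nonnegative, hence zero. Explicitly, this says

$$\nu P_1(s)=\|s\|^2b^Ts,\qquad b=\sum_jM_jx_j.$$

Taking Laplacians gives $4\nu b=10b$. Thus $b=0$ and $P_1=0$. Evaluating $P_1$ at $e_3$ gives $(M_0)_{33}=0$.

*Step 2: $k\ge2$.* The form $Q_0$ has no $\xi_3^2$ term, and the other targets lie in $z=0$. Hence every monomial of $P_k$ contains $\xi_1$ or $\xi_2$. Therefore

$$h_k=\partial_1V_1+\partial_2V_2,$$

where $V_1,V_2$ are homogeneous of degree $3-2\nu-k$.

Suppose that $V_1,V_2=o(1/\|s\|)$ on the plane $z=1$. By the divergence theorem, $h_k$ has integral zero over this plane. Being nonnegative, it vanishes there. By homogeneity and rationality, it vanishes everywhere. The required decay is automatic unless $(\nu,k)=(1,2)$.

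*Step 3: decay when $(\nu,k)=(1,2)$.* Average $h$ over the circle $z=0$, $\|s\|=R>R_0$. By (1), the term with index $j\ne0$ has mean $-(M_j)_{33}/2$. The term with index $0$ has mean zero, because $M_0$ is traceless and $(M_0)_{33}=0$. Since $\sum M_j=0$, the mean of $h$ is zero.

Thus $h=0$ on all these circles. Their points are minima of $h$, so $\partial_3h=0$ there too. By rationality, both identities hold on the whole plane $z=0$, apart from the targets.

Near $x_j$ with $j\ne0$, the other terms of $h$ are smooth, while $f_j$ and $\partial_3f_j$ are homogeneous of degrees $0$ and $-1$. Hence $f_j$ is constant on the plane and $\partial_3f_j$ vanishes on it. This means
$$M_j=\mu_j\operatorname{diag}(-1,-1,2).$$
It follows that $f_0(s-x_0)$ is also constant on the plane. So $Q_0$ is constant on an open hemisphere, and $M_0=0$.

Now $f_j(s)=\mu_j(3z^2/\|s\|^2-1)$, whose horizontal derivatives are $O(\|s\|^{-3})$ on $z=1$. We may take $V_1,V_2$ to be linear combinations of these derivatives, so Step 2 applies.

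*Step 4.* All $h_k$ vanish, so the rational function $h$ is identically zero. Each homogeneous function $f_j$ therefore has a finite limit at the origin, and so is constant. Since $M_j$ is traceless, $M_j=0$. ∎

## V. Optimal Placement for a Moving Target

In 2D, two range-only sensors are optimal at all other points of the circle that has them as the ends of a diameter. A target can thus travel along an arc without loss of optimality. No number of fixed sensors achieves this in 3D.

**Theorem 5.1 (Finitely many optimal positions).** Every placement of $n$ sensors of one type in $\mathbb R^3$ is optimal at only finitely many positions. It is regular optimal at no more than $(2\nu n)^3$ positions.

The main step concerns complex target positions. For $x\in\mathbb C^3$, write $|x|$ for the Hermitian norm and put

$$q_i=(x-s_i)^T(x-s_i),\qquad a_i=\frac{w_i}{q_i^\nu},\qquad G=\sum_ia_i(x-s_i)(x-s_i)^T.$$

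Transposes involve no conjugation.

**Lemma 5.2.** If the sensors are distinct and not collinear, then the set
$$V=\{x\in\mathbb C^3:\ \text{all }q_i\ne0,\ G(x)=\lambda I\text{ for some }\lambda\in\mathbb C\}$$
is bounded.

*Proof.* Suppose that $|x|\to\infty$ along a sequence in $V$. We pass to subsequences whenever a limit is needed. Let $x/|x|\to u$ and put $\mu=\min_i|q_i|$.

Let $J$ be the nonempty set of indices for which $q_i/\mu$ has a finite limit $\psi_i$, so that $|\psi_i|\ge1$. For the other indices, $|q_i|/\mu\to\infty$. Thus $\mu^\nu a_i$ tends to $\alpha_i=w_i/\psi_i^\nu$ for $i\in J$, and to zero otherwise.

*Step 1: limiting relations.* Write

$$G=xy^T+yx^T+C,\qquad y=\tfrac12\Bigl(\sum a_i\Bigr)x-\sum a_is_i,\qquad C=\sum a_is_is_i^T.$$

The $3\times3$ matrix $\lambda I-C$ has rank at most two. Hence $\lambda$ is an eigenvalue of $C$, and

$$\sum_iw_iq_i^{1-\nu}=3\lambda=O(\mu^{-\nu}).\tag{8}$$

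Since $\|xy^T+yx^T\|^2\ge2|x|^2|y|^2$, we get $y=O(\mu^{-\nu}/|x|)$. The definition of $y$ then gives $\sum a_i=O(\mu^{-\nu}/|x|)$. Multiplying by $\mu^\nu$ and taking limits, we obtain

$$\sum_J\alpha_i=0,\qquad\sum_J\alpha_is_i\in\mathbb Cu,\qquad\sum_J\alpha_is_is_i^T=\hat\lambda I-u\hat y^T-\hat yu^T\tag{9}$$

for some $\hat\lambda$ and $\hat y$.

If $u^Tu\ne0$, all $\psi_i$ are equal, contrary to the first relation. So $u^Tu=0$. The real and imaginary parts of $u$ are then independent. The real vectors $v$ with $u^Tv=0$ therefore form a line $\mathbb Re$.

The set $J$ has at least three elements. One element is excluded by the first relation in (9). Two would make a nonzero real vector $s_i-s_k$ a multiple of $u$. We shall also use

$$q_i-q_k=-2x^T(s_i-s_k)+\|s_i\|^2-\|s_k\|^2.\tag{10}$$

If $\mu=o(|x|)$, this shows that the sensors in $J$ lie on a line parallel to $e$.

*Step 2: the case $\mu\to\infty$.* For $\nu=1$, this contradicts (8). For $\nu=2$, (8) gives $\sum_Jw_i/\psi_i=0$.

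If $|x|/\mu$ is bounded, (10) gives $\psi_i=\beta+\gamma u^Ts_i$ on $J$ for some $\beta,\gamma\in\mathbb C$. Then (9) and $u^Tu=0$ imply
$$\sum_Jw_i=\sum_J\alpha_i\psi_i^2=0,$$
which is false.

If instead $\mu=o(|x|)$, write $s_i=s_*+t_ie$ on $J$, with $t_i$ real. By (10), $\psi_i=\beta+\gamma t_i$, so the $\psi_i$ lie on a real line in $\mathbb C$. The relation $\sum_Jw_i\bar\psi_i/|\psi_i|^2=0$ puts $0$ in their convex hull. Hence all $\psi_i^2$ have the same argument. This contradicts $\sum_Jw_i/\psi_i^2=0$.

*Step 3: the case of bounded $\mu$.* Choose real orthonormal coordinates in which the sensors in $J$ lie on the third axis. Write

$$x_\pm=x_1\pm\mathrm ix_2,\qquad z=x_3,\qquad \omega=x_+x_-,\qquad s_i=(\operatorname{Re}\zeta_i,\operatorname{Im}\zeta_i,z_i).$$

Then $q_i=(x_+-\zeta_i)(x_--\bar\zeta_i)+(z-z_i)^2$.

On $J$, the numbers $q_i=\omega+(z-z_i)^2$ are bounded. So $z\to z_*$ and $\omega\to\omega_*$, with finite limits. After a reflection if necessary, $\varepsilon=1/x_+\to0$ and $x_-=\omega\varepsilon$. The limit of $\mu$ is positive, since otherwise the quadratic $\omega_*+(z_*-t)^2$ would have three roots $t$.

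Let $L$ index the sensors on the axis, and let $O\ne\emptyset$ index the others. For $i\in O$ we have $a_i=O(\varepsilon^\nu)$ and

$$\frac{x_--\bar\zeta_i}{q_i}=\varepsilon+\varepsilon^2\,\frac{|\zeta_i|^2+(z-z_i)^2}{\bar\zeta_i}+O(\varepsilon^3).\tag{11}$$

For $v_\pm=[1,\pm\mathrm i,0]^T$, the equation $G=\lambda I$ gives $v_\pm^TGv_\pm=v_\pm^TGe_3=0$. The two equations with $v_+$ yield

$$\sum_La_i=O(\varepsilon^\nu),\qquad\sum_La_i(z-z_i)=O(\varepsilon^\nu).\tag{12}$$

Using (12), the two equations with $v_-$ yield

$$\sum_Oa_i(x_--\bar\zeta_i)^2=O(\varepsilon^{\nu+2}),\qquad\sum_Oa_i(x_--\bar\zeta_i)(z-z_i)=O(\varepsilon^{\nu+1}).\tag{13}$$

For $\nu=2$, (11) shows that the first sum in (13) is $\varepsilon^2\sum_Ow_i+O(\varepsilon^3)$. This is a contradiction.

For $\nu=1$, the second relation in (13) gives $\sum_Ow_i(z_*-z_i)=0$, so $z_*$ is real. The first relation becomes

$$-\varepsilon\sum_Ow_i\bar\zeta_i+\varepsilon^2\sum_Ow_i\bigl(\omega-|\zeta_i|^2-(z-z_i)^2\bigr)=O(\varepsilon^3).$$

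The first sum is a constant, so it must vanish. The second must then tend to zero. Hence $\omega_*$ is a weighted mean of the positive numbers $|\zeta_i|^2+(z_*-z_i)^2$. It follows that

$$\sum_La_i\longrightarrow\sum_L\frac{w_i}{\omega_*+(z_*-z_i)^2}>0,$$

contrary to (12). ∎

*Proof of Theorem 5.1.* Collinear sensors give a singular $G$ at every position, so assume that they are not collinear.

For regular optimal positions, merge coincident sensors by adding their weights. The set $V$ is a Zariski-open subset of a complex affine algebraic set. It is bounded by Lemma 5.2, and therefore finite. After clearing denominators, its points are isolated common zeros of five polynomials in three variables, each of degree at most $2\nu n$. They remain isolated zeros of three generic linear combinations. Bézout's inequality [16] bounds their number by $(2\nu n)^3$.

At an irregular optimal position $x$, some index $j$ satisfies $r_j\perp r_i$ for all $i\ne j$. Fix $j$. If the other sensors are not collinear, they span the plane through $x$ perpendicular to $r_j$. Then $x$ is the projection of $s_j$ onto their plane, and is unique.

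Otherwise, nonsingularity of $G$ implies that they span a line $\ell$ not containing $x$. Since $r_j\perp\ell$, the points $x$ and $s_j$ have the same projection $o$ onto $\ell$. Also $r_j\perp o-x$. Thus $x$ lies on the circle with diameter $[s_j,o]$ in the plane perpendicular to $\ell$. The distance $D=\|x-o\|$ determines $x$ up to two choices.

Let $t_i$ be the coordinate of $s_i$ on $\ell$, measured from $o$. If $k_0=2$, then $D^2+t_it_k=0$ for some $i,k\ne j$. If $k_0=1$, then

$$\sum_{i\ne j}w_i\frac{D^2-t_i^2}{(D^2+t_i^2)^\nu}=0.$$

The left side is rational in $D$ and positive for large $D$. In either case only finitely many values of $D$ occur. ∎

## VI. Optimal Placement for an Uncertain Target

The preceding results concern exact optimality. On a bounded set, the anisotropy can be made small by sending the sensors far away. We now determine how small it can be when their distance is limited.

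Place the estimate at the origin. For $0<t<1$, put $L(t)=t^{-1}\operatorname{artanh}t$ and define

$$\kappa_1(t)=\frac{3t^2-1+(1-t^2)^2L(t)}{4t^2},\qquad\kappa_2(t)=\frac{1-(1-t^2)L(t)}{2t^2L(t)}.$$

Set $\kappa_\nu(0)=1/3$ and $K(\kappa)=\operatorname{diag}\bigl(\kappa,\frac{1-\kappa}2,\frac{1-\kappa}2\bigr)$.

A *criterion* is a convex function $\Phi$ on positive semidefinite matrices of trace one that is invariant under conjugation by rotations. It must be finite on positive definite matrices, and may equal $+\infty$ on singular ones.

**Theorem 6.1 (Exact minimax value).** Let $0<\rho<R$ and $t=\rho/R$. For each sensor type and each criterion $\Phi$,

$$\inf\ \sup_{\|x\|\le\rho}\Phi(\bar G(x))=\Phi\bigl(K(\kappa_\nu(t))\bigr).$$

The infimum is over all numbers of sensors, all weights, and all positions with $\rho<\|s_i\|\le R$. It is approached by identical sensors that become uniformly distributed on the sphere of radius $R$. In particular,

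$$\inf\ \max_{\|x\|\le\rho}\delta(x)=\sqrt{\tfrac32}\,\bigl|\kappa_\nu(t)-\tfrac13\bigr|>0.\tag{14}$$

As $t\to0$, this is $\frac{\sqrt6}{15}t^2+O(t^4)$ for range-only sensors, and $\frac{\sqrt6}{45}t^2+O(t^4)$ for the other two types.

*Proof.* Consider a sensor $s$ with $\|s\|=1$ and a target $x=te$, with $e$ uniform on the unit sphere. The squared distance $D=\|s-x\|^2$ is uniform on $[(1-t)^2,(1+t)^2]$. Hence

$$\mathbb ED=1+t^2,\qquad\mathbb ED^{-1}=L(t),\qquad\mathbb ED^{-2}=(1-t^2)^{-2}.$$

The bearing satisfies $(g^Te)^2=(1-t^2-D)^2/(4t^2D)$. Substitution gives

$$\mathbb E\bigl[D^{1-\nu}(g^Te)^2\bigr]=\kappa_\nu(t)\,\mathbb ED^{1-\nu}.\tag{15}$$

Expanding $L$ gives

$$\kappa_1=\frac13+\sum_{k\ge1}\frac{2t^{2k}}{(2k-1)(2k+1)(2k+3)},\qquad
\kappa_2=\frac{\sum_{k\ge0}\frac{t^{2k}}{(2k+1)(2k+3)}}{\sum_{k\ge0}\frac{t^{2k}}{2k+1}}.$$

Thus $\kappa_1$ is strictly increasing. The function $\kappa_2$ is a weighted mean of the decreasing sequence $1/(2k+3)$. Its derivative is $2/t$ times the covariance of this sequence with $k$, so it is strictly decreasing. In both cases, $\kappa_\nu$ moves monotonically away from $1/3$.

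Now take any admissible placement. Sensor $i$ has ratio $\rho/\|s_i\|\ge t$. By (15), the quotient
$$\frac{\mathbb E[e^TG(\rho e)e]}{\mathbb E\operatorname{tr}G(\rho e)}$$
is a weighted mean of the numbers $\kappa_\nu(\rho/\|s_i\|)$. Hence there is a unit vector $e$ such that $\kappa_\nu(t)$ lies between $1/3$ and $\kappa'=e^T\bar G(\rho e)e$.

We next symmetrize, as in Kiefer's theory of optimal designs [13]. Averaging $\bar G(\rho e)$ over rotations about $e$ gives a rotated copy of $K(\kappa')$. Averaging over all rotations gives $I/3$. Therefore $K(\kappa_\nu(t))$ is a convex combination of rotated copies of $\bar G(\rho e)$. Convexity and invariance give the lower bound.

For the upper bound, replace the sum over sensors by the uniform measure on the sphere of radius $R$. By symmetry and (15), $\bar G(x)$ is a rotated copy of $K(\kappa_\nu(\|x\|/R))$. The same convexity argument shows that $\Phi(\bar G(x))$ is largest at $\|x\|=\rho$.

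Equidistributed finite placements converge to this matrix field uniformly on the ball. The limit matrices are positive definite, and $\Phi$ is continuous at such matrices. This proves the upper bound. Taking $\Phi(\bar G)=\|\bar G-I/3\|$ gives (14), and the series give its expansions. ∎

**Remark 6.2.** For range-only sensors, $\operatorname{tr}F=\sum w_i$. Theorem 6.1 therefore gives the exact minimax values of $-\ln\det F$, $\operatorname{tr}F^{-1}$ and $1/\lambda_{\min}(F)$ at fixed total weight. For the other two types, it concerns these criteria applied to $F/\operatorname{tr}F$.

**Remark 6.3.** For sensors on the sphere of radius $R$, the Taylor terms of $G(x)$ through order three are polynomials of degree at most five in the sensor position. Twelve identical sensors on an icosahedron thus attain (14) up to $O(t^4)$. No number of additional sensors improves the leading coefficient.

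## VII. Conclusions

For one target position, the conditions of [1] are the same in 2D and 3D. Beyond one position the two dimensions differ. In 3D, eight targets can defeat every range-only placement, and no fixed placement of a single sensor type is optimal along an arc. For sensors within a bounded shell, uncertainty in the target position imposes the positive loss (14).

The number of targets allowed outside a plane in Theorem 4.5 is best possible. We have not determined the smallest total number of targets that cannot be served. It lies between five and eight for unrestricted range-only sensors, and it is five or six for sufficiently remote sensors of each type. We also do not know whether the cubic bound in Theorem 5.1 has the right order.
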